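# Sharp thresholds and exact algorithms for infinite-horizon lexicographic possibilistic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Decision Process; Possibility theory; Lexicographic comparisons; Value iteration; Computational complexity

## Abstract

The optimistic lexicographic criterion for possibilistic Markov Decision Processes compares policies through sorted matrices of trajectories. Ben Amor, El Khalfi, Fargier and Sabbadin state that finitely many lines, columns and iterations suffice in the infinite horizon, but give no bound. We show that their convergence statements fail as written, and we prove quantitative replacements for the matrices of infinite trajectories. With $n$ states, $4n$ columns and $2^{8n^2}$ lines decide every comparison of stationary policies, and the orders $\Theta(n)$ and $2^{\Theta(n^2)}$ are optimal. A suitably initialized value iteration optimizes the first $l$ lines over all history-dependent policies in $n(l-1)$ iterations. For a fixed scale, one can decide in polynomial time whether some stationary policy is optimal among all policies in all states for the untruncated criterion, and construct it. Such a policy need not exist, and finding the best stationary policy from a given state is NP-hard from three lines on.

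## 1. Introduction

Possibilistic Markov Decision Processes (ΠMDPs) [11] model sequential decisions whose uncertainty and utility are ordinal. Their criteria [6] leave many policies tied. The lexicographic refinements of Fargier and Sabbadin [7] reduce this drowning effect, and they have been extended to decision trees and finite-horizon processes [2].

The infinite horizon is studied by Ben Amor, El Khalfi, Fargier and Sabbadin [1]. They state that their algorithms converge when matrices are cut to $l$ lines and $c$ columns [1, Props. 7 and 8]. Their main results add that some pair $(l^*,c^*)$ decides all comparisons, and that value iteration returns an optimal policy after some number $E^*$ of iterations [1, Props. 9 and 10]. These three numbers are left unknown, and we know of no later bound on them.

Propositions 7, 8 and 10 of [1] turn out to be false as stated. We therefore work directly with the matrices of infinite trajectories, the limit objects described in the proof of [1, Prop. 7]. For the optimistic criterion and $n$ states, we obtain the following.

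- **Thresholds.** One can take $c^*=4n$ and $l^*=2^{8n^2}$, whatever the scale and the number of actions. Both are optimal up to the constants 4 and 8.
- **Convergence.** With a different initialization, value iteration finds the optimal first $l$ lines, over all policies, in $n(l-1)$ iterations. If all best trajectories end in absorbing states, the optimality claim of [1, Prop. 10] holds for this algorithm with $E^*=nl^*$.
- **Exact solution.** Although $l^*$ is exponential, the existence of a stationary policy that is optimal in all states is decidable in polynomial time for a fixed scale, and the policy can be constructed.
- **Limits.** Stationary policies always suffice for two lines. From three lines on they do not, and optimizing among them is NP-hard.

We borrow several classical ideas. Bounding the order of a first difference by the degree of a rational function comes from the theory of Blackwell optimality [3,10]. The distinction between conserving and optimal policies goes back to Dubins and Savage [5], and Drougard et al. [4] observed it for unrefined ΠMDPs. Our counting algorithm uses a Bellman–Ford acceleration of the kind found in [9].

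Section 2 defines the criterion and gives the counterexamples. Section 3 presents the value iteration algorithm, and Section 4 the thresholds and the counting algorithm. Section 5 deals with stationary policies. The proofs are in Appendix A.

## 2. Background and notations

### 2.1. Stationary possibilistic MDPs

A ΠMDP has a set $S$ of $n$ states, finite nonempty action sets $A_s$, normalized possibility distributions $\pi(\cdot|s,a)$ and utilities $\mu(s)$. The utilities and the positive possibility degrees belong to a scale $L=\{\lambda_1<\dots<\lambda_k=1\}$.

A *transition* is a triple $e=(s,a,s')$ with $\pi(s'|s,a)>0$. Its target is $e^+=s'$, and its two *labels* are $\mu(s)$ and $\pi(s'|s,a)$. The vector $w(e)\in\mathbb N^k$ counts these labels level by level. We write $T(s,a)$ for the transitions of $a$ in $s$, and $m$ for the total number of transitions. A state is *absorbing* if its only transition is a loop.

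A *policy* chooses an action after each finite history. It is *stationary* if the choice depends only on the current state.

### 2.2. Lexicographic comparison of infinite trajectories

A *line* is a nondecreasing infinite sequence over $L$. The line of an infinite trajectory has as $j$-th entry its $j$-th smallest label, counted with repetitions. Lines are compared lexicographically, and $x\succ y$ means that $x$ is better, that is, larger at the first difference.

A line $x$ has *level* $i$ if it is eventually equal to $\lambda_i$. Its *size* $|x|$ is the number of its entries below $\lambda_i$. Its *code* is
$$(x_1,\dots,x_{i-1},\infty,\dots,\infty)\in(\mathbb N\cup\{\infty\})^k,$$
where $x_p$ counts the entries equal to $\lambda_p$. Better lines have lexicographically smaller codes. Hence every nonempty set of lines has a best element.

The *matrix* of a multiset of lines lists its best line, then the best remaining one, and so on along the positive integers. A finite list is completed by a line $\bot$ whose entries are below $\lambda_1$. Matrices are compared lexicographically, line by line. We write $[U]_l$ for the first $l$ lines of $U$, completed by $\bot$, and $[U]_{l,c}$ for their first $c$ columns. The value $l=\infty$ means no truncation.

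The utility $U^\sigma(s)$ of a policy $\sigma$ is the matrix of its infinite trajectories from $s$. Comparing the arrays $[U^\sigma(s)]_{l,c}$ gives the bounded $lmax(lmin)$ criterion.

In [1, Sect. 3.3], a tie between matrices of different heights goes to the shorter one. We use $\bot$ instead, because that rule lets a poor trajectory added to both sides reverse a preference. The next two examples hold under either rule.

### 2.3. Failure of the earlier convergence statements

In both examples all transitions have possibility 1, and utilities are 1 unless specified. The states $g,g',z,o$ are absorbing, with $\mu(z)=1/2$ and $\mu(o)=1/4$.

**Example 1.** The states $p,q,d$ have one action each, with successor sets $\{q,d\}$, $\{p\}$ and $\{z\}$ respectively. In state $s$, action $a$ leads to $p$ and action $a'$ leads to $q$.

From $p$, the number of trajectories of length $E$ with all labels equal to 1 is two if $E$ is odd, and one if $E$ is even. So the finite-horizon matrices do not converge, even for $(l,c)=(2,1)$.

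For $E\ge3$, action $a$ is strictly better when $E$ is even, and $a'$ is strictly better when $E$ is odd. This contradicts Proposition 7, Corollary 1 and the convergence claim of Proposition 10 in [1].

**Example 2.** In state $s$, the action *stop* has successors $\{g,g',o\}$, and the action *wait* has successors $\{s,z\}$. All lines are constant, so we list first columns:

| Policy | First column |
|---|---|
| stop | $1,\ 1,\ 1/4$ |
| wait forever | $1,\ 1/2,\ 1/2,\dots$ |
| wait $j$ times, then stop | $1,\ 1,\ 1/2$ ($j$ times), $1/4$ |

The value iteration of [1] returns *wait* for every $E\ge2$, although this is the worse stationary policy. Policy iteration with $(l,c)=(3,1)$ alternates forever between the two stationary policies. This contradicts Proposition 8 and the optimality claim of Proposition 10 in [1].

Moreover, no stationary policy is optimal for three lines, and no policy is optimal for the untruncated criterion.

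## 3. Seeded lexicographic value iteration

### 3.1. Basic operations on matrices

Let $e\cdot x$ be the line $x$ with the labels of $e$ inserted. Its code is the code of $x$ plus $w(e)$, and we set $e\cdot\bot=\bot$. The transition $e$ is *neutral* for a line of level $i$ if both its labels are at least $\lambda_i$.

For a family of matrices $V=(V(s))_{s\in S}$, let $Q_V(s,a)$ be the matrix obtained by merging the matrices $e\cdot V(e^+)$ for $e\in T(s,a)$.

Let $\#(U,v)\in\mathbb N\cup\{\infty\}$ be the number of lines $\succeq v$ in $U$. If $U\ne U'$, their *decisive line* is the best $v$ such that $\#(U,v)\neq\#(U',v)$.

**Lemma 1.**

(a) *The map $x\mapsto e\cdot x$ is strictly increasing. Moreover $e\cdot x\preceq x$, with equality exactly when $e$ is neutral for $x$.*

(b) *The set $\{x:e\cdot x\succeq v\}$ is either empty or of the form $\{x:x\succeq v/e\}$ for a line $v/e$. If $e$ is neutral for $v$, then $v/e=v$. Otherwise $v/e\succ v$ and $|v/e|<|v|$, whenever $v/e$ is defined.*

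(c) *Let $U\succ U'$ have decisive line $v$. Then $r=\#(U',v)<\#(U,v)$, and the two matrices share their first $r$ lines. Line $r+1$ of $U$ is $v$, and $[U]_{l,c}\succ[U']_{l,c}$ whenever $l>r$ and $c>|v|$.*

(d) *$[Q_V(s,a)]_l$ depends only on the matrices $[V(s')]_l$, and is nondecreasing in each of them.*

With undefined terms counted as 0, part (b) gives
$$\#(Q_V(s,a),v)=\sum_{e\in T(s,a)}\#(V(e^+),v/e).\tag{1}$$

### 3.2. The algorithm

The oscillation in Example 1 is caused by finite trajectories that have not yet met an unavoidable bad label. We remove it by ending every finite trajectory with its best infinite continuation.

Let $b(s)$ be the best line of an infinite trajectory from $s$, over all choices of actions. A trajectory from $s$ with this line is a *best trajectory*. The lines $b(s)$ are computable in polynomial time (Appendix A.2). Define
$$V_0(s)=(b(s),\bot,\bot,\dots),\qquad V_{t+1}(s)=\max_{a\in A_s}Q_{V_t}(s,a).$$
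By Lemma 1(d), the following algorithm computes $[V_E]_l$ exactly. Lines are stored by their codes, so no column is discarded.

**Algorithm 1: Seeded value iteration.**

```
Data: a ΠMDP, a number of lines l, a number of iterations E
foreach s do V(s) ← (b(s), ⊥, ⊥, ...)
for t = 1 to E do
    foreach s, a do Q(s,a) ← [Q_V(s,a)]_l
    foreach s do
        δ_t(s) ← the first action maximizing Q(s,a)
        V(s) ← Q(s, δ_t(s))
return V, δ_1, ..., δ_E
```

**Proposition 1.** *Let $l$ be finite. For all $t\ge E=n(l-1)$ and all $s$,*
$$[V_t(s)]_l=\max_\sigma\,[U^\sigma(s)]_l,$$
*where $\sigma$ ranges over all policies. The maximum is attained in all states by playing $\delta_E,\dots,\delta_1$ and then a stationary policy. This policy also maximizes $[U^\sigma(s)]_{l,c}$ for every $c\ge2nl$. It is computed in time polynomial in $l$ and in the size of the ΠMDP.*

The number of iterations is nearly optimal. Take a cycle of $n-1$ states, one of which also leads to an absorbing state, with all labels equal to 1. From the state following that branching, the $l$-th line appears only at iteration $(n-1)(l-1)$.

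Let $V^*(s)$ be the line-by-line limit of $V_t(s)$, and let $Q^*=Q_{V^*}$. Then $V^*(s)=\max_aQ^*(s,a)$. We write $C(s,v)=\#(V^*(s),v)$.

**Definition 1.** Let $1\le l\le\infty$. An action $a\in A_s$ is *$l$-conserving* if $[Q^*(s,a)]_l=[V^*(s)]_l$. A stationary policy is $l$-conserving if all its actions are. A policy $\sigma$ is *$l$-optimal* if $[U^\sigma(s)]_l=[V^*(s)]_l$ for all $s$. We omit $l$ when $l=\infty$.

## 4. Bounded utility solutions with explicit bounds

### 4.1. How many lines and columns are needed

The following proposition is our main result.

**Proposition 2.** *Let $c^*=4n$ and $l^*=2^{8n^2}$. Let $(U,U')$ be either*

- *$(U^\delta(s),U^{\delta'}(s))$, for two stationary policies $\delta,\delta'$, or*
- *$(V^*(s),Q^*(s,a))$, for an action $a\in A_s$.*

*If $U\neq U'$, their decisive line has size at most $4n-2$. For all $l\ge l^*$ and $c\ge c^*$,*
$$U\succ U'\iff[U]_{l,c}\succ[U']_{l,c}.$$

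Two levels and a single choice suffice to show that both orders of magnitude are necessary.

**Example 3.** Let $n=2q+4$ with $q\ge1$. The states are $s$, $p_0,\dots,p_{q+1}$, $r_1,\dots,r_q$, and an absorbing state $g=r_0$. Labels are 1 unless specified, and only $s$ has more than one action.

- For $i\le q$, the successors of $p_i$ are all the $p_j$ with $j>i$.
- The state $p_{q+1}$ leads to $g$, and also to $p_0$ with possibility $1/2$.
- For $j\ge1$, the state $r_j$ has utility $1/2$ and leads to $r_{j-1}$.
- In $s$, action $a$ has successors $\{p_0,r_q\}$, and action $a'$ has successor $p_0$.

Let $x^{(j)}$ be the line with $j$ entries $1/2$ followed by ones. From $p_0$, exactly $2^{q(j+1)}$ trajectories have line $x^{(j)}$. Action $a$ adds one more copy of $x^{(q)}$, so it is strictly better than $a'$. Yet the two truncated matrices are equal whenever $l\le2^{q(q+1)}$ or $c\le q$. Any valid thresholds must therefore satisfy
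$$c^*\ge n/2-1,\qquad l^*>2^{(n/2-2)(n/2-1)}.$$

**Corollary 1.** *Let $l^*\le l\le\infty$ and $E\ge E^*=nl^*$. The policy $\delta_E$ of Algorithm 1 is conserving. If $l$ is finite, $\delta_E$ is the same for all $E>n(l-1)$.*

### 4.2. Counting lines instead of listing them

Example 3 rules out listing all relevant lines in polynomial time. By Proposition 2, however, only lines of small size can be decisive, and it is enough to count their occurrences.

For a line $v$ and a function $g:S\to\mathbb N\cup\{\infty\}$, put
$$\varphi_v(u,a,g)=\sum_{\substack{e\in T(u,a)\\ e\text{ neutral for }v}}g(e^+)\;+\sum_{\substack{e\in T(u,a)\\ e\text{ not neutral for }v}}C(e^+,v/e).$$
By Lemma 1(b), the second sum involves only lines that are better and smaller than $v$.

**Algorithm 2: Conserving actions by counting.**

```
Data: a ΠMDP
foreach u do B(u) ← A_u
foreach line v with |v| < 4n, from best to worst do
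    // Φ(g)(u) is the maximum of φ_v(u,a,g) over a in B(u)
    foreach u do g(u) ← 1 if b(u) ⪰ v, and 0 otherwise
    repeat n times: g ← Φ(g)
    while Φ(g)(u) > g(u) for some u do g(u) ← ∞
    foreach u do
        C(u,v) ← g(u)
        B(u) ← {a in B(u) : φ_v(u,a,g) = g(u)}
return B
```

**Proposition 3.** *Algorithm 2 returns exactly the conserving actions. Given $b$, it uses $O\big((n+k)\,m\binom{4n+k-1}{k-1}\big)$ arithmetic operations and table look-ups, on integers of $O(n^2)$ bits. It therefore runs in polynomial time for every fixed number $k$ of levels.*

## 5. Back to stationary policies

In Example 2, *wait* is conserving but not optimal. Its failure is already visible on the second line, and this is always the case.

**Proposition 4.** *Let $2\le l\le\infty$.*

(a) *A stationary 2-optimal policy always exists and is computable in polynomial time.*

(b) *A stationary policy is $l$-optimal if and only if it is $l$-conserving and 2-optimal.*

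(c) *If every best trajectory ends in an absorbing state, then every $l$-conserving stationary policy is $l$-optimal.*

The assumption of (c) holds, for instance, in the following goal-directed problems. The absorbing states have utility 1, the other states share a utility $\lambda<1$, and every state can reach an absorbing state through transitions of possibility at least $\lambda$.

**Corollary 2.** *One can decide whether an $l$-optimal stationary policy exists, and construct one when it does:*

- *for finite $l$ and any scale, in time polynomial in $l$ and in the size of the ΠMDP;*
- *for $l=\infty$ and a fixed scale, in polynomial time.*

*If every best trajectory ends in an absorbing state, an optimal stationary policy exists. In that case Algorithm 1 with $l\ge l^*$ returns one as $\delta_E$ for every $E\ge E^*$.*

When no stationary policy is optimal among all policies, one may still ask for the best stationary one. This is hard.

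**Proposition 5.** *Fix $3\le l\le\infty$ and $1\le c\le\infty$. Given a ΠMDP and a state $s$, it is NP-hard to find a stationary policy maximizing $[U^\delta(s)]_{l,c}$ among stationary policies. This holds on the scale $\{1/4,1/2,1\}$, with all transitions of possibility 1.*

## 6. Conclusion

For the optimistic criterion on infinite trajectories, the thresholds left unknown in [1] are $\Theta(n)$ columns and $2^{\Theta(n^2)}$ lines. Seeding value iteration with best trajectories restores its convergence. Counting lines gives an exact algorithm for the untruncated criterion, polynomial for each fixed scale.

Two questions remain open here. The first is whether conserving actions can be found in polynomial time when the scale is part of the input. The second concerns the pessimistic criterion. Complementing the labels turns its optimization into a minimization of matrices, which our algorithms do not cover.

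## Appendix A. Proofs of propositions

### A.1. Proof of Lemma 1

(a) Adding $w(e)$ to two distinct codes preserves their first difference. It leaves a code unchanged exactly when $w(e)$ vanishes on the finite coordinates of that code.

(b) Let $v$ have level $i$, and put $d_p=v_p-w(e)_p$ for $p<i$. Then $e\cdot x\succeq v$ exactly when the first $i-1$ coordinates of the code of $x$ are lexicographically at most $d$. There are three cases.

- If $d\ge0$, then $v/e$ has code $(d,\infty,\dots)$.
- If the first nonzero coordinate of $d$ is negative, no $x$ qualifies.
- Otherwise, let $d_q$ be the last positive coordinate before the first negative one. Then $v/e$ has code $(d_1,\dots,d_{q-1},d_q-1,\infty,\dots)$.

The remaining assertions follow from these formulas.

(c) The $j$-th line of a matrix is the best line whose count is at least $j$, or $\bot$ if there is none. Let $r$ be the smaller of the two counts at $v$. The first $r$ lines then agree. Line $r+1$ is $v$ in the matrix with the larger count, and is worse in the other, so the former matrix is $U$. Finally, a line that agrees with $v$ on its first $|v|+1$ entries is $\succeq v$. So the difference appears within $|v|+1$ columns.

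(d) The first $l$ lines of a merge use at most $l$ lines from each part. By (a), multiplication by $e$ preserves the order of matrices. It remains to merge the same matrix $W$ into two matrices $U\succ U'$ with decisive line $v$. Counts add under merging. If $\#(W,v)$ is finite, $v$ remains decisive in the same direction. Otherwise both merges have infinite counts from $v$ on, and they are equal. □

### A.2. Best lines

We have $b(s)=\max_e e\cdot b(e^+)$, over the transitions leaving $s$. Call $e$ *leading* if it attains this maximum.

Along a trajectory of leading transitions from $s$, every partial sum of the vectors $w(e)$ is coordinatewise at most the code of $b(s)$. The trajectory therefore has line $b(s)$. Consequently, a stationary policy all of whose actions contain a leading transition has first line $b(s)$ in every state $s$. Fix such a policy $\beta$.

Follow one fixed leading transition in each state. After at most $n-1$ steps we enter a cycle, whose line is constant. Thus
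$$|b(s)|\le2n-2.\tag{2}$$

To compute $b$, start in each state $s$ from the constant line $\lambda_i$, where $i$ is the largest index such that some infinite path from $s$ has all labels at least $\lambda_i$. These lines are $\preceq b$, and they are exact on the cycles just described. Hence $n-1$ applications of the recurrence give $b$.

### A.3. Proof of Proposition 1

The first line of $V_t(s)$ is always $b(s)$. So $V_1\succeq V_0$, and the sequence $V_t$ is nondecreasing by Lemma 1(d).

*Stabilization.* We use induction on $l$, the case $l=1$ being clear. Suppose the first $l-1$ lines are constant in all states for $t\ge t_0$. Then the set $A'_s$ of actions maximizing the first $l-1$ lines of $Q_{V_t}(s,a)$ is constant too.

Let $y_t(s)$ be line $l$ of $V_t(s)$. Let $\kappa(s,a)$ be line $l$ of the merge of the matrices $e\cdot[V_{t_0}(e^+)]_{l-1}$ for $e\in T(s,a)$. The best $l$ lines of a merge either use at most $l-1$ lines of each part, or all come from one part. Hence, for $t\ge t_0$,
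$$y_{t+1}(s)=\max_{a\in A'_s}\max\Big\{\kappa(s,a),\ \max_{e\in T(s,a)}e\cdot y_t(e^+)\Big\}.\tag{3}$$

The sequence $y_t$ is nondecreasing for $t\ge t_0$. It follows that $y_{t_0+1+j}(s)$ is the maximum of $e_1\cdots e_h\cdot y_{t_0+1}(s')$ over the paths $e_1,\dots,e_h$ from $s$, with $0\le h\le j$ and endpoint $s'$, that use actions of the sets $A'$. Deleting a cycle does not worsen this line, so $j=n-1$ suffices. Line $l$ is thus constant from $t_0+n$ on, which gives the bound $E=n(l-1)$.

*Optimality.* Take a policy $\sigma$. Form a matrix $W_t$ with one line $e_1\cdots e_t\cdot b(e_t^+)$ for each history of length $t$ of $\sigma$ from $s$. By induction and Lemma 1(d), $W_t\preceq V_t(s)$.

For large $t$, the best $l$ trajectories of $\sigma$ (all of them, if there are fewer) have distinct prefixes of length $t$. Each has a line no better than the line given by its prefix in $W_t$. Therefore
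$$[U^\sigma(s)]_l\preceq[W_t]_l\preceq[V_E(s)]_l.$$
Conversely, $U^\beta\succeq V_0$. By Lemma 1(d), playing $\delta_E,\dots,\delta_1$ and then $\beta$ achieves at least $[V_E]_l$.

*Columns and time.* By (2), the lines of $V_E$ have size at most $2E+2n-2<2nl$. Lemma 1(c) then gives the claim for $c\ge2nl$. Each iteration sorts at most $nl$ codes per action, and the finite coordinates of these codes are below $2nl$. □

### A.4. Three lemmas on the limit matrices

By (1), every conserving action $a\in A_u$ satisfies
$$C(u,v)=\sum_{e\in T(u,a)}C(e^+,v/e).\tag{4}$$

Say that $a$ is *conserving down to $v$* if $\#(Q^*(u,a),x)=C(u,x)$ for all $x\succeq v$. Such an action also satisfies (4). When $l=C(u,v)$ is finite and positive, being conserving down to $v$ is the same as being $l$-conserving. Since there are finitely many actions, all $l$-conserving actions are conserving once $l$ is large enough.

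A transition $e$ is *active* for $v$ if $e\cdot b(e^+)\succeq v$, that is, if $C(e^+,v/e)>0$. An action is *idle* for $v$ and a set $K$ of states if it has exactly one active transition, and this transition leads into $K$.

**Lemma 2.** *Let $l\ge2$ be finite, and let $K$ be a nonempty set of states with $C(u,v)\ge l$ for all $u\in K$. Then some state of $K$ has an $l$-conserving action that is not idle for $v$ and $K$.*

*Proof.* Let $t$ be the first time at which $[V_t(u)]_l=[V^*(u)]_l$ for some $u\in K$. We have $t\ge1$, because $V_0(u)$ has only one line. Let $a$ attain $V_t(u)$. Since
$$V_t(u)=Q_{V_{t-1}}(u,a)\preceq Q^*(u,a)\preceq V^*(u),$$
the action $a$ is $l$-conserving.

Suppose $a$ is idle, with active transition $e$. The first $l$ lines of both $Q$-matrices are $\succeq v$, so they all come from $e$. Thus $e\cdot[V_{t-1}(e^+)]_l=e\cdot[V^*(e^+)]_l$. By Lemma 1(a), $[V_{t-1}(e^+)]_l=[V^*(e^+)]_l$. As $e^+\in K$, this contradicts the choice of $t$. □

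For a line $v$, let $B_v(u)$ be the set of actions with $\#(Q^*(u,a),x)=C(u,x)$ for all $x\succ v$. Put
$$\Phi_v(g)(u)=\max_{a\in B_v(u)}\varphi_v(u,a,g).$$
By (1) and Lemma 1(c), $C(\cdot,v)$ is a fixed point of the monotone map $\Phi_v$.

Let $g_0=\min(1,C(\cdot,v))$ and $g_{t+1}=\Phi_v(g_t)$. Equation (4) gives $g_0\le g_1$. So the sequence $g_t$ is nondecreasing and bounded by $C(\cdot,v)$.

**Lemma 3.**

(a) *If $C(u,v)$ is finite, then $C(u,v)=g_n(u)\le4^{n(|v|+1)}$.*

(b) *If $g_n\le g\le C(\cdot,v)$ and $\Phi_v(g)\le g$, then $g=C(\cdot,v)$.*

*Proof.* (a) Start with the set $R$ of states having $C(u,v)\le1$. Suppose some state outside $R$ has a finite count. Let $l\ge2$ be the least such count, and let $K$ be the set of states outside $R$ with count $l$. Lemma 2 gives $u\in K$ and a non-idle action $a$ that is conserving down to $v$.

Every neutral transition of $a$ leads into $R$. Otherwise its target would have count at least $l$. By (4), the target would then lie in $K$ and all other terms would vanish, making $a$ idle. Add $u$ to $R$ and repeat.

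This lists the states with finite count at least 2 as $u_1,u_2,\dots$. Induction on $j$ gives $g_j(u_j)=C(u_j,v)$.

Let $\gamma\ge1$ bound all finite counts at lines of size less than $|v|$, with $\gamma=1$ if $|v|=0$. An action has at most $n$ transitions, with distinct targets. By (4) and Lemma 1(b),
$$C(u_j,v)\le n\gamma+\sum_{h<j}C(u_h,v).$$
Hence $C(u_j,v)\le2^{j-1}n\gamma\le4^n\gamma$. Induction on $|v|$ gives the stated bound.

(b) Suppose not. Among the states with $g(u)<C(u,v)$, let $K$ be the set of those where $g$ takes its least value $r$. By (a), $C(\cdot,v)$ is infinite on $K$. Lemma 2, with $l$ large, gives $u\in K$ and a non-idle conserving action $a$.

Now $\varphi_v(u,a,C(\cdot,v))=\infty$, whereas $\varphi_v(u,a,g)\le r$. So some neutral transition $e$ of $a$ has $C(e^+,v)=\infty$ and $g(e^+)\le r$. Then $e^+\in K$, $g(e^+)=r$, and all other terms of $\varphi_v(u,a,g)$ vanish. Since $g\ge g_0$, the other transitions are inactive. Thus $a$ is idle, a contradiction. □

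Let $\theta(u)$ be the best line $v$ with $C(u,v)=\infty$, when there is one.

**Lemma 4.**

(a) *If $v$ is the decisive line of $V^*(s)$ and $V^*(s')$, and both counts at $v$ are finite, then $|v|\le2n-2$.*

(b) *Whenever $\theta(s)$ is defined, $|\theta(s)|\le4n-2$.*

*Proof of (a).* Let $v$ have level $i$. We may assume $i\ge2$, since otherwise $|v|=0$. Identify the lines of level $i$ with vectors of $\mathbb N^{i-1}$, and let $w'(e)$ consist of the first $i-1$ coordinates of $w(e)$.

Let $F(u)$ be the set of lines $x$ of level $i$ with $C(u,x)<\infty$. If it contains a line, it contains all better lines of level $i$. Let $S'=\{u:F(u)\ne\emptyset\}$, and let $N(u,x)$ be the multiplicity of $x$ in $V^*(u)$.

Call an action of $u\in S'$ *good* if it is conserving down to every $x\in F(u)$. Conserving actions are good. For a good action $a$ and $x\in F(u)$,
$$N(u,x)=\sum_{e\in T(u,a),\ w'(e)\le x}N(e^+,x-w'(e)),\tag{5}$$
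where $\le$ is coordinatewise. In each term, $x-w'(e)\in F(e^+)$ by (4).

*Step 1: components.* Let $G$ be the graph on $S'$ formed by the transitions of good actions with $w'(e)=0$. Along an edge from $u$ to $u'$, (4) and (5) give $F(u)\subseteq F(u')$. They also give $C(u,x)\ge C(u',x)$ and $N(u,x)\ge N(u',x)$ for $x\in F(u)$. Hence all states of a strongly connected component $K$ have the same set $F(K)$, and the same functions $C$ and $N$ on it.

Call $K$ *open* if one of its states has a good action with no edge of $G$ into $K$. Fix such an action $a_K$. Otherwise call $K$ *closed*.

*Step 2: closed components.* A closed component $K$ contains an infinite path with all labels at least $\lambda_i$. So $C\ge1$ on $F(K)$. We claim that $C=1$ there.

Otherwise, choose $x\in F(K)$ with count $l\ge2$. As there are finitely many actions, we can choose $x$ bad enough that every action of $K$ conserving down to $x$ is good. Each $l$-conserving action of $K$ then has an edge of $G$ into $K$. This edge accounts for the whole sum (4), so the action is idle. This contradicts Lemma 2.

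Hence, on $F(K)$, the function $N$ vanishes except possibly at $x=0$, where it takes a value $\varepsilon_K\in\{0,1\}$.

*Step 3: a linear system.* Write $[u]$ for the component of $u$. In the ring of formal power series $\mathbb Z[[z_1,\dots,z_{i-1}]]$, consider the system
$$f_K=\varepsilon_K\quad(K\text{ closed}),\qquad f_K=\sum_{e\text{ of }a_K,\ e^+\in S'}z^{w'(e)}f_{[e^+]}\quad(K\text{ open}).$$
Write it as $f=Mf+\varepsilon$. It has at most $n$ unknowns, and the entries of $M$ have total degree at most 2.

The constant terms of $M$ come from edges of $G$ between distinct components, so $M(0)$ is nilpotent. Thus $D=\det(I-M)$ has constant term 1, and the system has a unique solution. By Cramer's rule, each $Df_K$ is a polynomial of total degree at most $2n-2$.

For $u\in K$ and $x\in F(K)$, the coefficient of $z^x$ in $f_K$ is $N(u,x)$. This follows from Step 2 and (5), by induction on $|x|$ and, for equal sizes, along the acyclic order of the components.

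*Step 4: the first difference.* The matrices $V^*(s)$ and $V^*(s')$ have equal multiplicities at all lines better than $v$, and different multiplicities at $v$. All lines $\succeq v$ of level $i$ lie in $F(s)\cap F(s')$. So $z^v$ is the lexicographically least monomial of $f_{[s]}-f_{[s']}$. Its coefficient is unchanged by multiplication by $D$. It therefore occurs in a polynomial of degree at most $2n-2$, and $|v|\le2n-2$.

*Proof of (b).* Let $\theta(u)$ be defined, and let $a$ be conserving in $u$. By (4), $\theta(u)$ is the maximum of $e\cdot\theta(e^+)$ over the transitions of $a$ for which $\theta(e^+)$ is defined. Call a transition of a conserving action *tight* if it attains this maximum.

In the graph of tight transitions, a path of at most $n-1$ edges leads from $s$ to a strongly connected component $K$ with no outgoing edge. By Lemma 1(a), $\theta$ has a constant value $y$ on $K$, and the tight transitions inside $K$ are neutral for $y$. Also $|\theta(s)|\le2n-2+|y|$.

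Apply Lemma 2 to $y$ and $K$, with $l$ large. It gives a non-idle conserving action of some $u\in K$. This action has a tight transition $e$, which is active and leads into $K$. So it has a second active transition $e'$. Put $x=e'\cdot b(e'^+)$. Then $x\succeq y$, and $|x|\le2n$ by (2).

Let $y$ have level $i$, and obtain $\bar x$ from $x$ by lowering to $\lambda_i$ all entries above $\lambda_i$. Then $x\succeq\bar x\succeq y$ and $|\bar x|\le|x|$. The tight transitions inside $K$ are neutral for $\bar x$. Applying (4) around a cycle of $K$ through $e$ gives
$$C(u,\bar x)\ge1+C(e^+,\bar x)\ge1+C(u,\bar x).$$
Thus $C(u,\bar x)=\infty$, which forces $y=\bar x$. Hence $|y|\le2n$ and $|\theta(s)|\le4n-2$. □

### A.5. Proofs of Proposition 2 and Corollary 1

Suppose $U\succ U'$, with decisive line $v$ and $r=\#(U',v)<\infty$. All counts at lines better than $v$ agree and are at most $r$. So if $\#(U,v)=\infty$, then $v$ is the best line at which $U$ has an infinite count.

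*Two policies.* Restricting the ΠMDP to the actions of $\delta$ gives a ΠMDP with $n$ states and a single policy. By Proposition 1, its limit $V^*$ is $U^\delta$. The same holds for $\delta'$.

If $\#(U,v)$ is finite, apply Lemma 4(a) to the disjoint union of these two ΠMDPs, which has $2n$ states. Otherwise apply Lemma 4(b) to the one that produces $U$. In both cases $|v|\le4n-2$. Lemma 3(a) then gives $r\le4^{n(4n-1)}<l^*$.

*An action.* Add a new state with utility $\mu(s)$, whose only action is a copy of $a$ and which no transition enters. Its limit matrix is $Q^*(s,a)$, and the other limit matrices are unchanged.

If $\#(U,v)$ is finite, Lemma 4(a) gives $|v|\le2n\le4n-2$. Otherwise $v=\theta(s)$, and Lemma 4(b) applies in the original ΠMDP. By (1) and Lemma 3(a), $r\le n\,4^{n(4n-1)}<l^*$.

In both settings, Lemma 1(c) gives $[U]_{l,c}\succ[U']_{l,c}$ for $l\ge l^*$ and $c\ge c^*$. The converse follows because the order on matrices is total, and equal matrices have equal truncations. □

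For Corollary 1, note that $E-1\ge n(l^*-1)$, so $[V_{E-1}]_{l^*}=[V^*]_{l^*}$. Hence $\delta_E$ is $l^*$-conserving, and it is conserving by Proposition 2. For finite $l$ and $E>n(l-1)$, the matrices compared at iteration $E$ are the fixed matrices $[Q^*(s,a)]_l$. □

### A.6. Proof of Proposition 3

We show by induction that, when line $v$ is reached, $B=B_v$ and all stored counts are correct.

A non-conserving action belongs to $B_v(u)$ exactly when its decisive line against $V^*(u)$ is $\preceq v$. By Proposition 2, the algorithm visits all these decisive lines. So it suffices to show that $C(\cdot,v)$ is computed correctly, since the last instruction then removes exactly the actions whose decisive line is $v$.

By Lemma 1(b), the counts needed in $\varphi_v$ are already stored. After $n$ updates we have $g=g_n$.

The *while* loop preserves $g_n\le g\le C(\cdot,v)$. Indeed, if $\Phi_v(g)(u)>g(u)$, then $C(u,v)>g_n(u)$, so $C(u,v)=\infty$ by Lemma 3(a). The loop runs at most $n$ times and ends with $\Phi_v(g)\le g$. Lemma 3(b) gives $g=C(\cdot,v)$.

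Lines of size less than $4n$ correspond bijectively to nondecreasing sequences of length $4n$ over $L$. There are $\binom{4n+k-1}{k-1}$ of these. For each one, computing the lines $v/e$ costs $O(km)$, and the updates cost $O(nm)$.

Stored finite counts are at most $4^{4n^2}$ by Lemma 3(a). Each update adds at most $n$ terms, so all finite values have $O(n^2)$ bits. □

### A.7. Proofs of Proposition 4 and Corollary 2

(a) Use (3) with $l=2$ and $t_0=0$. Let $y(s)$ be the second line of $V^*(s)$, and let $t(s)\le n$ be the first $t\ge1$ with $y_t(s)=y(s)$. Set $\delta(s)=\delta_{t(s)}(s)$, where Algorithm 1 is run with two lines. Choosing the action at the last improvement is the usual remedy for cycles; compare [4].

Every $\delta(s)$ contains a leading transition, so $U^\delta$ has first line $b$. We show by induction on $t(s)$ that its second line is at least $y(s)$. This is clear if $y(s)=\bot$ or $y(s)=\kappa(s,\delta(s))$.

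Otherwise $y(s)=e\cdot y_{t(s)-1}(e^+)$ for a transition $e$ of $\delta(s)$, and $t(s)\ge2$ because $y_0=\bot$. Passing to the limit in (3) gives $y(s)\succeq e\cdot y(e^+)$. By Lemma 1(a), $y_{t(s)-1}(e^+)=y(e^+)$, so $t(e^+)<t(s)$. By induction, $e$ contributes two lines $\succeq y(s)$ to $U^\delta(s)$.

(b) An $l$-optimal stationary policy $\delta$ is 2-optimal. It is $l$-conserving by Lemma 1(d), since $U^\delta(s)=Q_{U^\delta}(s,\delta(s))$.

Conversely, let $\delta$ be $l$-conserving but not $l$-optimal. Write $H(u,x)=\#(U^\delta(u),x)$. Let $v$ be the best line at which $\min(l,H)$ and $\min(l,C)$ differ in some state, and let $X$ be the set of these states. By Proposition 1 and Lemma 1(c),
$$H(u,v)<\min(l,C(u,v))\qquad(u\in X).$$

Since $\delta$ is $l$-conserving, both functions satisfy (4) for the action $\delta(u)$, once both sides are capped at $l$. So for each $u\in X$, the capped terms differ for some transition $e$ of $\delta(u)$. By the choice of $v$ and Lemma 1(b), this transition is neutral for $v$ and leads into $X$. Hence $X$ contains a cycle of neutral transitions of $\delta$.

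The counts $H(\cdot,v)$ are finite on this cycle. Applying (1) around it shows that no other transition of its actions contributes a line $\succeq v$. From a state $u$ of the cycle, the only trajectory of $\delta$ with line $\succeq v$ is therefore the cycle itself. Thus $H(u,v)=1$ and $C(u,v)\ge2$, so $\delta$ is not 2-optimal.

(c) In the argument for (b), $\delta$ is 1-conserving, so its first line in $u$ is $b(u)$. The cycle is therefore a best trajectory. By assumption it is the loop of an absorbing state. This gives $C(u,v)\le1$, a contradiction. □

For Corollary 2, the case $l=1$ is settled by $\beta$. For $l\ge2$, compute the $l$-conserving actions, using Algorithm 1 if $l$ is finite and Algorithm 2 otherwise. Delete all other actions, and let $\delta$ be a stationary 2-optimal policy of the restricted ΠMDP.

If the original ΠMDP has an $l$-optimal stationary policy, that policy survives the restriction. Then $\delta$ is 2-optimal in the original ΠMDP, and hence $l$-optimal by (b). It therefore suffices to compare the first two lines of $V^*$ in the two ΠMDPs, in every state. The last assertions follow from (c) and Corollary 1. □

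### A.8. Proof of Proposition 5

We use the following result of Fortune, Hopcroft and Wyllie [8]. Given a digraph and four distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

Add a vertex $x$ with arcs $t_1\to x\to s_2$. The two paths exist exactly when some simple path from $s_1$ to $t_2$ passes through $x$.

Make each vertex a state of utility 1, and add the absorbing states $g,g',z,o$ of Section 2.3. All transitions have possibility 1, and the actions are as follows.

- The state $t_2$ has one action, with successors $\{g,g',o\}$.
- The state $x$ has one action, with successors $\{s_2,z,o\}$.
- Every other vertex $u$ has an action with successors $\{u',o\}$, for $u'=u$ and for each arc $u\to u'$.

A stationary policy determines a walk from $s_1$ in the digraph. This walk either reaches $t_2$ along a simple path or ends in a cycle. All lines are constant. The first column of $U^\delta(s_1)$ begins with:

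- $(1,1,1/2)$, if the walk reaches $t_2$ through $x$;
- $(1,1,1/4)$, if it reaches $t_2$ without passing through $x$;
- 1 followed by a smaller value, otherwise.

Every simple path from $s_1$ to $t_2$ is the walk of some stationary policy. So, for $l\ge3$ and any $c$, a best stationary policy reveals whether the two disjoint paths exist. □
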